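# Small confidence sets after the removal of an outlying coordinate

Claude

*Autonomous unpublished manuscript*

**Summary.** A vector in $\mathbb R^{k+1}$, $k\ge2$, is observed with a known spherically symmetric error density. The coordinate furthest from a prior guess is discarded, and a confidence set for the other $k$ means is computed from the remaining data alone. We show that the usual confidence ball keeps at least its nominal coverage at every parameter value. For smooth, strictly decreasing densities, we ask whether any other set of no greater volume does so. Among balls whose centre is a radial rescaling of the data and whose radius depends on their norm, there is none, in any dimension. Among arbitrary sets, under a mild regularity condition on the tails, there is one if and only if $k\ge4$, or $k=3$ and a logarithmic integral of the density is finite. Removal therefore raises the critical dimension of the Stein effect from three to four for normal and double-exponential errors, but leaves it at three for multivariate $t$ errors.

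*Keywords*: Confidence sets; Coverage probability; Critical dimension; Outlier; Relative increasing rate; Selective inference; Spherically symmetric distribution; Stein estimator

## 1. Introduction

Let $k\ge2$, let $X\in\mathbb R^{k+1}$ have density $g(\|x-\theta\|^2)$, and put $Z=X-\theta$. A subscript $-j$ denotes deletion of the $j$th coordinate. Each $Z_{-j}$ has density $f(\|z\|^2)$, where

$$f(s)=\int_{\mathbb R}g(s+u^2)\,du .$$

Fix $\alpha\in(0,1)$ and choose $c$ with $\mathbb P(\|Z_{-1}\|\le c)=1-\alpha$. Given observations $y$ on $k$ prespecified coordinates, the usual confidence set for their means is

$$C^0(y)=\{\xi\in\mathbb R^k:\|y-\xi\|\le c\}.$$

We write $V$ for its volume, and call a confidence set $C$ *small* if $\mathrm{Vol}\{C(y)\}\le V$ for every $y$. Confidence sets are taken to be jointly measurable in $(y,\xi)$, and two are *equivalent* if they differ on a null set of such pairs.

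For $k\ge3$, Samworth (2005) obtained large reductions in volume with balls

$$\{\xi:\|T_S^+(y)-\xi\|\le v(\|y\|)\},\qquad T_S^+(y)=\Big(1-\frac a{\|y\|^2}\Big)_+y,\quad a>0. \tag{1.1}$$

The origin represents a prior guess, and one coordinate far from that guess can spoil the reduction. In his baseball example, Samworth showed this by removing the most outlying of ten players and repeating the analysis. The volume of his analytic set fell from 0.51 to 0.13 times that of the usual set. We ask which small sets remain confidence sets when they are used in this way.

Let $J$ be the index that maximizes $|X_j|$, and let

$$Q_\theta(C)=\mathbb P_\theta\{\theta_{-J}\in C(X_{-J})\}.$$

We say that $C$ *survives removal* if $Q_\theta(C)\ge1-\alpha$ for all $\theta\in\mathbb R^{k+1}$. By sending one coordinate of $\theta$ to infinity, we see that such a set also has level $1-\alpha$ in the ordinary sense.

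Our answer has three parts. First, $C^0$ survives, whatever the density. Second, for smooth and strictly decreasing $g$, no other small ball with centre $\gamma(\|y\|)y$ and radius $v(\|y\|)$ survives, however large $k$ is. Third, for such $g$ with regular tails, a small set that is not equivalent to $C^0$ can survive if and only if $k\ge4$, or $k=3$ and

$$I(g)=\int_1^\infty\Big|\frac{g'(u^2)}{g(u^2)}\Big|\,du<\infty . \tag{1.2}$$

The ratio $g'/g$ is the relative increasing rate (RIR). Its value at a single point enters Samworth's radius, whereas here its integral over the tail decides whether any improvement is possible.

Without removal, the critical dimension is three. For normal errors, Brown (1966) and Joshi (1967) proved that $C^0$ is inadmissible when $k\ge3$, and Joshi (1969) proved admissibility when $k\le2$. Sets of the form (1.1) were studied by Hwang and Casella (1982), Casella and Hwang (1983) and, for other spherically symmetric laws, Hwang and Chen (1986). Casella and Hwang (2012) review the area, and Abeysekera and Kabaila (2017) optimize the centre and radius numerically. In all this work the coordinates are fixed in advance. For point estimation, Stein (1981) and Dey and Berger (1983) dealt with extreme coordinates by truncating them, while continuing to estimate every mean.

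The literature on selection has mainly sought corrections. Chen and Bien (2020) showed that detecting and then forgetting outliers can invalidate regression inference, and repaired it by conditioning. Qiu and Hwang (2007) gave shrinkage intervals for selected means, with coverage averaged over a prior. Andrews *et al.* (2024) and Zrnic and Fithian (2024) treat the mean of the winning coordinate. The closest result to ours is due to Benjamini *et al.* (2019): the unadjusted interval for the mean of the larger of two observations is exact when the errors are exchangeable and symmetric. The reflection behind that fact is the starting point for our theorem 1. We know of no earlier study of whether the Stein effect for confidence sets persists after removal.

Sections 2–4 present the three parts of the answer. Section 5 contains extensions and open questions, and Section 6 returns to the baseball example. The proofs are in Appendix A.

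## 2. The usual confidence set

Let $\delta(\theta)$ be the difference between the largest and the third largest of $|\theta_1|,\dots,|\theta_{k+1}|$. For real $x$, let

$$G(x)=\mathbb P(\|Z_{-1}\|\le c,\ Z_1>x).$$

**Theorem 1.** For every spherically symmetric density and every $\theta$,

$$\tfrac14G\{\delta(\theta)+c\}\le Q_\theta(C^0)-(1-\alpha)\le2k\,G\{\delta(\theta)-c\}.$$

In particular, $C^0$ survives removal.

Removal thus creates a surplus of coverage, but the surplus is appreciable only when at least three coordinates compete to be removed. A competition between two gives essentially none, although it biases the retained coordinate towards the origin. The later results all rest on this contrast.

The conclusion does not extend to a second removal.

**Proposition 1.** Suppose instead that $X\in\mathbb R^{k+2}$ has a positive spherically symmetric density, and that the two coordinates of largest absolute value are removed. At $\theta=(t,t,t,0,\dots,0)$, the coverage probability of $C^0$ tends to a limit below $1-\alpha$ as $t\to\infty$.

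## 3. Stein confidence sets

From now on we impose the following condition.

*Condition 1.* The function $g$ is continuous on $[0,\infty)$ and infinitely differentiable on $(0,\infty)$, with $g'<0$.

Put $\theta(t)=(t,t,0,\dots,0)$ and

$$\lambda=2\int_{\{z\in\mathbb R^k:\|z\|\le c\}}g(c^2+z_1^2)\,dz>0 .$$

**Proposition 2.** Assume condition 1. Let $C$ be the set (1.1), where $v$ is bounded and $v(r)=c+O(r^{-2})$ as $r\to\infty$. Then

$$Q_{\theta(t)}(C)=1-\alpha-\frac{a\lambda}{t}+O(t^{-2})\qquad\text{as }t\to\infty .$$

This covers the ball of constant radius $c$, the empirical Bayes ball of Casella and Hwang (1983), and Samworth's analytic set. It also covers his bootstrap set with resampling centred at the observation. None of these survives removal. Shrinkage and selection push the retained coordinate in the same direction, at a cost of order $t^{-1}$, while the ordinary Stein gain is of order $t^{-2}$.

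One might hope to avoid this by letting the shrinkage decay faster, or by alternating shrinkage with expansion. The next theorem excludes all such repairs.

**Theorem 2.** Assume condition 1. Let $\gamma:[0,\infty)\to\mathbb R$ and $v:[0,\infty)\to[0,c]$ be measurable. If

$$C(y)=\{\xi:\|\gamma(\|y\|)y-\xi\|\le v(\|y\|)\}$$

survives removal, then $\gamma=1$ and $v=c$ almost everywhere.

## 4. The critical dimension

The removal rule is not rotation invariant, so theorem 2 leaves room for sets that favour particular directions. To construct them we need some regularity in the tails.

*Condition 2.* As $s\to\infty$, $s\,g'(s)/g(s)=O\{|\log g(s)|\}$.

**Theorem 3.** Assume condition 1, and define $I(g)$ by (1.2).

(a) Suppose that $k=2$, or that $k=3$ and $I(g)=\infty$. Then every small confidence set that survives removal is equivalent to $C^0$.

(b) Assume also condition 2. Suppose that $k\ge4$, or that $k=3$ and $I(g)<\infty$. Then there is a confidence ball that survives removal, whose radius is at most $c$ everywhere and is less than $c$ on an unbounded open set containing the origin.

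Part (a) places no restriction on shape or symmetry. By Fubini's theorem,

$$I(g)=\frac12\int_1^\infty\log\Big\{\frac{g(1)}{g(u^2)}\Big\}\frac{du}{u^2}, \tag{4.1}$$

so (1.2) has the form of Krein's condition in the moment problem.

The normal density, the double-exponential density $g(s)\propto\exp(-ds^{1/2})$ and the multivariate $t$-density with $N$ degrees of freedom all satisfy both conditions. Their RIRs at $u^2$ are

$$-\frac12,\qquad-\frac d{2u},\qquad-\frac{N+k+1}{2(N+u^2)},$$

and only the last is integrable.

**Corollary 1.** A small set that survives removal and is not equivalent to $C^0$ exists precisely when $k\ge4$ for normal and double-exponential errors, and precisely when $k\ge3$ for multivariate $t$ errors.

We now describe the ball in part (b). Far from the origin, it shrinks only when the two largest retained coordinates are nearly tied. Any serious competition for removal then involves three coordinates, and the surplus in theorem 1 pays for the bias.

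Use the orthogonal coordinates

$$t=3+(y_1+y_2)/\sqrt2,\qquad x=(y_1-y_2)/\sqrt2,\qquad y'=(y_3,\dots,y_k).$$

Choose a smooth non-decreasing width $w:[1,\infty)\to[1,\infty)$, whose first three derivatives are bounded, such that

$$\log g\{w(t)^2\}=o(\log t),\qquad\int_1^\infty\frac{dt}{A(t)}<\infty,\qquad\text{where }A(t)=t^{k-2}w(t). \tag{4.2}$$

For $k\ge4$ we take $w=1$. For $k=3$ a suitable width is constructed in Appendix A.7. When $t>1$, put

$$\zeta(t)=\min(t-1,1),\qquad M(t)=\int_1^t\frac{\zeta(r)}{A(r)}\,dr,\qquad b=\Big\{1-\frac{x^2}{w(t)^2}-\frac{4\|y'\|^2}{t^2}\Big\}_+ .$$

In the coordinates $(t,x,y')$, define the vector field

$$h=-\frac{M(t)\,b^2}{A(t)}\Big(1,\ \frac{x\,w'(t)}{w(t)},\ \frac{y'}t\Big),$$

with $h=0$ when $t\le1$. For all sufficiently small $\epsilon>0$, part (b) holds with

$$C_\epsilon(y)=\{\xi:\|y+\epsilon h(y)-\xi\|^2\le c^2-\epsilon^2\|h(y)\|^2\}. \tag{4.3}$$

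The two requirements in (4.2) explain the criterion informally. The first keeps the region of shrinkage narrow enough for the surplus to be useful. The second makes it wide enough for a Stein effect. When $k=3$, the second is the analogue of Lyons's (1983) test for transience of a wedge in $\mathbb Z^3$, in keeping with Brown's (1971) link between inadmissibility and transience. For double-exponential errors, the surplus falls below every power of $1/t$ beyond widths of order $\log t$, and such widths just fail the test.

## 5. Comments and generalizations

The change in critical dimension is caused by removal alone. Under condition 1 and for any $k\ge3$, step 2 of Appendix A.7 with $w(t)=t$ shows that (4.3) has ordinary coverage at least $1-\alpha$.

The proof that $Q_\theta(C^0)\ge1-\alpha$ uses only that the error density and the norm are invariant under permutations and sign changes. It therefore applies to independent errors with a common symmetric density, and to simultaneous intervals of equal length. It also applies to the usual $F$-ball with an unknown scale factor, by conditioning on the residual vector.

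The ball (4.3) establishes existence, and we do not claim that its saving is large. We do not know how much volume a surviving set can save when $k\ge4$. Our negative results also concern only sets that forget the removed value. Sets that use it form a larger class, which we have not studied.

## 6. Baseball data example

In Section 6 of Samworth (2005), the transformed batting averages of ten players are treated as normal with identity covariance matrix. Brett is the player furthest from the prior guess, so his removal is an instance of our rule with $k=9$. Samworth used this calculation to illustrate the influence of one player, and made no claim about coverage after selection.

Suppose that such a removal were made routinely, with $\alpha=0.05$ and $c^2=16.92$. In the normal model, theorem 1 shows that the usual ball for the nine remaining players is still a 95% confidence set. The analytic and bootstrap balls are not. With $a=k-2=7$ we have $a\lambda\approx0.21$, so their coverage at $\theta(t)$ falls short of 0.95 by about $0.21/t$ for large $t$. This concerns a configuration with two equally exceptional players, and does not imply undercoverage at the true means of these ten.

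## Appendix A

### A.1. Proof of theorem 1

We may assume that $\theta_1\ge\dots\ge\theta_{k+1}\ge0$. Write $\delta=\theta_1-\theta_3$ and $x=\theta+z$, and define

$$B_j=\{z:\|z_{-j}\|\le c\},\qquad H_j^\pm=\{z:\pm x_j>|x_i|\text{ for all }i\ne j\}.$$

Since $\mathbb P(B_1)=1-\alpha$,

$$Q_\theta(C^0)-(1-\alpha)=\sum_{j\ge2}\sum_\pm\big\{\mathbb P(H_j^\pm\cap B_j\setminus B_1)-\mathbb P(H_j^\pm\cap B_1\setminus B_j)\big\}. \tag{A.1}$$

Let $\sigma_j^+$ replace $(z_1,z_j)$ by $(-z_j,-z_1)$, and let $\sigma_j^-$ replace it by $(z_j,z_1)$. Both maps preserve the law of $Z$ and exchange $B_1$ with $B_j$.

Take $z\in B_1\setminus B_j$, so that $(z_j-z_1)(z_j+z_1)<0$.

* If $z\in H_j^+$, then $z_j-z_1>\theta_1-\theta_j\ge0$, so $z_1+z_j<0$. The map $\sigma_j^+$ increases $x_j$ by $-(z_1+z_j)$ and changes $|x_1|$ by at most that amount. Hence $\sigma_j^+z\in H_j^+$.
* If $z\in H_j^-$, then $z_1+z_j<-(\theta_1+\theta_j)\le0$, so $z_j-z_1>0$. The map $\sigma_j^-$ increases $-x_j$ by $z_j-z_1$ and changes $|x_1|$ by at most that amount. Hence $\sigma_j^-z\in H_j^-$.

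Every term in (A.1) is therefore non-negative.

The set $U=\{z\in B_3:z_2>|z_1|,\ z_3>\delta+c\}$ has probability $G(\delta+c)/4$ and lies in $H_3^+\cap B_3\setminus B_1$. For $z\in U$ we have $\theta_3-z_1<\theta_2+z_2$, so $\sigma_3^+z\notin H_3^+$. As $\sigma_3^+$ is an involution, $U$ is disjoint from the image of $H_3^+\cap B_1\setminus B_3$. This proves the lower bound.

For the upper bound, note that $\sigma_2^+$ preserves $z_1-z_2$. Hence

$$\mathbb P(B_1,\ X_1>X_2)+\mathbb P(B_2,\ X_2>X_1)=1-\alpha, \tag{A.2}$$

which bounds $\mathbb P(B_1\cap H_1^+)+\mathbb P(B_2\cap H_2^+)$. On each of the other $2k$ sets $B_j\cap H_j^\pm$ we have $\pm z_j>\delta-c$, so each has probability at most $G(\delta-c)$. ∎

### A.2. Proof of proposition 1

In the limit, the retained errors are $\min(Z_1,Z_2,Z_3)$ and $Z_4,\dots,Z_{k+2}$. Let $U_1>U_2>U_3$ be the ordered values of $|Z_1|,|Z_2|,|Z_3|$, and put $p_i=\mathbb P(U_i^2+\sum_{j\ge4}Z_j^2\le c^2)$. Exchangeability gives $p_1+p_2+p_3=3(1-\alpha)$, and positivity of the density gives $p_1<1-\alpha$.

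Given all the absolute values, the signs are independent and fair. Thus $|\min(Z_1,Z_2,Z_3)|$ equals $U_1$, $U_2$ and $U_3$ with probabilities $\frac12$, $\frac14$ and $\frac14$. The limiting coverage is $\frac34(1-\alpha)+\frac14p_1<1-\alpha$. ∎

### A.3. Preliminaries

Assume condition 1. The letters $K$ and $\kappa$ denote positive constants, which may change between occurrences and do not depend on $\theta$, $\xi$, $y$, $R$ or $\epsilon$. We write $s=\|y-\xi\|^2$, $\hat y=y/\|y\|$, and $d\omega$ for surface measure on the unit sphere. The difference between the two largest absolute coordinates of $y$ is $\mathrm{gap}(y)$.

Monotonicity and integrability give $g(r^2)=o(r^{-k-1})$ and $f(r^2)=o(r^{-k})$. The function $f$ is bounded and decreasing. It is locally Lipschitz on $(0,\infty)$, because

$$\int|g'(s+u^2)|\,du\le2\sup_{[s,s+1]}|g'|+g(s+1).$$

Put $\bar g(x)=\int_x^\infty g(u^2)\,du$. The function $g(u^2)^{1/2}$ is integrable because $k\ge2$, so for $x\ge0$,

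$$V\bar g(x+c)\le G(x)\le V\bar g(x),\qquad\bar g(x)\le Kg(x^2)^{1/2},\qquad2\bar g(x)\le f(x^2). \tag{A.3}$$

Let $S(\xi)=\{y:\xi\in C(y)\}$ be the $\xi$-section of $C$. Then

$$Q_\theta(C)=\sum_{j=1}^{k+1}\int_{S(\theta_{-j})}\int_{|\theta_j+u|>\|y\|_\infty}g(\|y-\theta_{-j}\|^2+u^2)\,du\,dy . \tag{A.4}$$

The negative results use averages against diffuse priors, as in Blyth (1951) and Joshi (1969). For a small set $C$ and a kernel $p(\xi,y)$, define

$$\Delta p(y)=\int_{C(y)}p\,d\xi-\int_{C^0(y)}p\,d\xi,$$

and put

$$L(y)=1-\alpha-\int_{C(y)}f(s)\,d\xi,\qquad\mathcal L(R)=\int_{\|y\|_\infty\le R}L(y)\,dy .$$

**Lemma 1.** If $C$ is small, then $\kappa\,\mathrm{Vol}\{C(y)\triangle C^0(y)\}^2\le L(y)\le1$.

*Proof.* Let $C^0(y)\setminus C(y)$ have volume $\nu$. Then $C(y)\setminus C^0(y)$ has volume at most $\nu$, and $f(s)\le f(c^2)$ there. Hence

$$L(y)\ge\int_{C^0(y)\setminus C(y)}\{f(s)-f(c^2)\}\,d\xi .$$

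Since $g'$ is continuous and negative, the integrand is at least $\kappa(c-s^{1/2})$. At least half of the domain of integration satisfies $c-s^{1/2}\ge\kappa\nu$. So $L(y)\ge\kappa\nu^2$, while the symmetric difference has volume at most $2\nu$. ∎

Call a family of kernels indexed by $R$ *negligible* if it is bounded in absolute value by $Kf\{\kappa\max(R,\|y\|)^2\}$. The integral of this bound over $y$ tends to zero as $R\to\infty$. Hence so does the integral of the kernel over $\{(\xi,y):\xi\in C(y)\}$, for any small $C$.

### A.4. Proof of proposition 2

First let $C$ be any rotation equivariant set. Define

$$q(\xi,y)=f(s)-2\int_0^{(y-\xi)^{\mathrm T}\hat\xi}g(s+u^2)\,du,\qquad N(\|\xi\|)=\int_{S(\xi)}f\{\max(s,\|\xi\|^2/4)\}\,dy .$$

The kernel $q$ is bounded, and is uniformly Lipschitz where $c/2\le s^{1/2}\le2c$ and $\|\xi\|\ge1$. By symmetry, its integral over $y\in C^0(\xi)$ is $1-\alpha$.

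At $\theta(t)$, if we always removed the larger of $X_1$ and $X_2$, the retained data would have density $q(te_1,\cdot)$. This rule agrees with ours when $\|Z\|^2<t^2/2$. Also

$$\int g(s+u^2)\,\mathbb 1_{\{s+u^2\ge t^2/2\}}\,du\le f\{\max(s,t^2/2)\}.$$

Summing over the removed index, we obtain for $\|\xi\|=t$ that

$$\Big|Q_{\theta(t)}(C)-\int_{S(\xi)}q(\xi,y)\,dy\Big|\le2N(t)+(k-1)N(t\sqrt2). \tag{A.5}$$

Put $\eta(r)=2\int_0^rg(c^2+u^2)\,du$. The divergence theorem gives

$$c^{k-1}\int\eta(c\omega_1)\,\omega_1\,d\omega=\lambda . \tag{A.6}$$

Now let $C$ be as in the proposition. Since $\|T_S^+(y)-y\|\le a^{1/2}$ and $v$ is bounded, $S(te_1)$ lies within a bounded distance of $te_1$. Thus $N(t)=O(t^{-2})$. Within that distance, $T_S^+(y)=y-(a/t)e_1+O(t^{-2})$. So $S(te_1)$ differs by a set of volume $O(t^{-2})$ from the ball of radius $c$ about $(t+a/t)e_1$. By (A.6), the integral of $q$ over this ball is $1-\alpha-a\lambda/t+O(t^{-2})$, and (A.5) completes the proof. ∎

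The bootstrap radius meets the hypothesis. Its value $v(r)$ is the upper $\alpha$-point of $\|T_S^+(Y)-\xi\|$, where $Y=\xi+Z_{-1}$ and $\|\xi\|=r$, so $v\le c+a^{1/2}$. The description of the sections above shows that, near $c$, the distribution function of this variable is uniformly within $O(r^{-2})$ of that of $\|Z_{-1}\|$. Hence $v(r)=c+O(r^{-2})$.

### A.5. Proof of theorem 2

Enlarging the radius preserves survival, so we first take $v=c$. Write the centre as $y+d(y)\hat y$, and put $\beta=d\,\mathbb 1_{\{|d|\le c/2\}}$. Lemma 1 gives $\min(d^2,c^2)\le KL$. For $\varphi\in C_c^\infty(0,\infty)$, let

$$\Lambda_R(\varphi)=R^{-1}\int\varphi(\|y\|/R)\,\beta(y)\,dy .$$

Constants in this proof may depend on $\varphi$.

*Step 1: two inequalities.* Take $\varphi\ge0$, put $\Phi(x)=\int_x^\infty\varphi$, and define

$$p_1=R\{\Phi(\|\xi\|/R)-\Phi(\|y\|/R)\}f(s),\qquad p_2=\varphi(\|\xi\|/R)\,q(\xi,y).$$

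Integrate the ordinary coverage inequality against $\Phi(\|\xi\|/R)$, and integrate (A.5) against $\varphi(\|\xi\|/R)$. The terms involving $N$ give negligible kernels, so

$$\int\Phi(\|y\|/R)L(y)\,dy\le R^{-1}\int\Delta p_1\,dy,\qquad\int\Delta p_2\,dy\ge-o(1). \tag{A.7}$$

*Step 2: expansion.* Choose $a_0,a_1>0$ so that $\varphi$ is supported in $[2a_0,a_1/2]$. For $y$ outside the annulus $a_0R\le\|y\|\le a_1R$, the kernels $p_1/R$ and $p_2$ are negligible. For $y$ inside it, $p_1$ and $p_2$ are uniformly bounded, and are uniformly Lipschitz in $\xi$ where $c/2\le s^{1/2}\le2c$. Treating $|d|\le c/2$ and $|d|>c/2$ separately, we find

$$\Delta p_i(y)=\beta(y)\,P_i(\|y\|/R,1/R)+O\{L(y)\}.$$

Here, with $z=xe_1+rc\omega$,

$$P_1(x,r)=c^{k-1}f(c^2)\int\frac{\Phi(\|z\|)-\Phi(x)}r\,\omega_1\,d\omega,$$

$$P_2(x,r)=c^{k-1}\int\varphi(\|z\|)\{f(c^2)+\eta(c\,\omega^{\mathrm T}\hat z)\}\,\omega_1\,d\omega .$$

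For $r$ near zero, both functions are smooth in $(x,r)$ and vanish for $x$ near $a_0$ and $a_1$. Moreover, $P_1(x,0)=-Vf(c^2)\varphi(x)$, and $P_2(x,0)=\lambda\varphi(x)$ by (A.6). Taylor expansion in $r$ to order $k$ gives

$$R^{-1}\int\Delta p_i\,dy=\Lambda_R\{P_i(\cdot,0)\}+\sum_{j=1}^kR^{-j}\Lambda_R(\varphi_{ij})+O\{R^{-1}\mathcal L(a_1R)\}+o(1), \tag{A.8}$$

where the functions $\varphi_{ij}\in C_c^\infty(0,\infty)$ do not depend on $R$.

*Step 3: induction.* Suppose that $\mathcal L(R)=O(R^l)$ and that $\Lambda_R(\varphi)=O(R^l)$ for every $\varphi\in C_c^\infty(0,\infty)$. This is trivially true for $l=k$. For $\varphi\ge0$, (A.7) and (A.8) give

$$\lambda\Lambda_R(\varphi)\ge-KR^{l-1}-o(1),$$

$$\int\Phi(\|y\|/R)L(y)\,dy+Vf(c^2)\Lambda_R(\varphi)\le KR^{l-1}+o(1).$$

Since $L\ge0$, both the integral and $|\Lambda_R(\varphi)|$ are at most $KR^{l-1}+o(1)$. Every test function is a difference of non-negative ones, and we may choose $\varphi$ so that $\Phi=1$ on $[0,k^{1/2}]$. So when $l\ge1$, the supposition holds with $l-1$ in place of $l$. When $l=0$, the same bound gives $\mathcal L(R)\to0$.

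Thus $L=0$, and hence $\gamma=1$, almost everywhere. For the original radius, ordinary coverage now forces $v=c$ almost everywhere, because $f>0$. ∎

### A.6. Proof of theorem 3, part (a)

Let $C$ be small and survive removal, and first take $k=3$. For large $R$, define $w=w(R)>c$ by $g\{(w-c)^2\}=R^{-8}$. We shall prove that

$$\mathcal L(R)\le K\big[w(R)\{\mathcal L(4R)-\mathcal L(R)\}\big]^{1/2}+o(1). \tag{A.9}$$

*Step 1: the priors.* Let $\mu(r)$ be a fixed smooth non-increasing function of $r/R$, equal to 1 for $r\le2R$ and to 0 for $r\ge3R$. Then $\psi=-\mu'$ satisfies $0\le\psi\le K/R$ and $|\psi'|\le K/R^2$. Write $m=\|y\|_\infty$ and $n=\|\xi\|_\infty$, and put

$$\rho(\theta)=\psi(\|\theta\|_\infty)\,\mathbb 1_{\{\delta(\theta)>w\}},\qquad\pi(\xi)=2\mu(n)-\int_{|\tau|>n}\rho(\tau,\xi)\,d\tau\ge0,$$

$$p(\xi,y)=\pi(\xi)f(s)+\iint\rho(\tau,\xi)\,\mathbb 1_{\{|\tau+u|>m\}}\,g(s+u^2)\,du\,d\tau .$$

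By ordinary coverage, the first term of $p$ makes a non-negative contribution to $\int\Delta p\,dy$. By (A.4) and the symmetry of $\rho$, the second contributes

$$\frac14\int\rho(\theta)\{Q_\theta(C)-Q_\theta(C^0)\}\,d\theta\ge-KR^3G(w-c)\ge-K/R,$$

where we have used theorem 1 and (A.3). With $e=p-2\mu(m)f(s)$, it follows that

$$2\mathcal L(R)\le\int\Delta e\,dy+K/R. \tag{A.10}$$

*Step 2: bounds on $e$.* We have

$$e=2\{\mu(n)-\mu(m)\}f(s)+\iint\rho(\tau,\xi)\big(\mathbb 1_{\{|\tau+u|>m\}}-\mathbb 1_{\{|\tau|>n\}}\big)g(s+u^2)\,du\,d\tau . \tag{A.11}$$

The indicators differ on a set of $\tau$ of length at most $2|u|+2|m-n|$, and $|m-n|\le s^{1/2}$. Since $g(r^2)\le K(1+r)^{-4}$,

$$|e|\le\frac KR\int(s+u^2)^{1/2}g(s+u^2)\,du\le\frac KR\,g(s)^{1/4}. \tag{A.12}$$

If $\mathrm{gap}(\xi)>w$, the first-order terms cancel. Indeed, $\delta(\tau,\xi)>w$ for every $\tau$, so $\pi(\xi)=0$ and

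$$p=\int\{\Psi(m-u)+\Psi(m+u)\}\,g(s+u^2)\,du,\qquad\Psi(x)=\int_x^\infty\psi\{\max(|\tau|,n)\}\,d\tau .$$

The functions $\Psi$ and $\mu$ have the same value and derivative at $n$, and their derivatives have Lipschitz constant at most $K/R^2$. Therefore

$$|e|\le\frac K{R^2}\int(s+u^2)\,g(s+u^2)\,du\le\frac K{R^2}. \tag{A.13}$$

If $\mathrm{gap}(y)>3w$ and $\mathrm{gap}(\xi)\le w$, then $s\ge w^2$, and (A.12) again gives $|e|\le K/R^2$. Thus $\sup_\xi|e|$ is always at most $K/R$, and is at most $K/R^2$ when $\mathrm{gap}(y)>3w$. The set $\{m\le4R,\ \mathrm{gap}(y)\le3w\}$ has volume at most $KR^2w$. Hence

$$\int_{R<m\le4R}\sup_\xi|e|^2\,dy\le Kw. \tag{A.14}$$

Outside this shell, $e$ is negligible. To see this, note that $|e|\le Kf(s)$ everywhere.

* If $m>4R$, then $e=0$ unless $n\le3R$, in which case $s\ge m^2/16$.
* If $m\le R$ and $n>2R$, then $s\ge R^2$.
* If $m\le R$ and $n\le2R$, only $|\tau|>2R$ and $|u|\ge R$ contribute to (A.11), so $|e|\le K\bar g(R)\le Kf(R^2)$.

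Lemma 1 gives $|\Delta e|\le KL^{1/2}\sup_\xi|e|$. Now (A.10), (A.14) and the Cauchy–Schwarz inequality prove (A.9).

For $k=2$, take $\rho=0$. Then $|e|\le K/R$ on a shell of area $O(R^2)$, and $e$ is negligible elsewhere. So (A.9) holds with $w=1$.

*Step 3: conclusion.* Suppose that $L$ is not zero almost everywhere, and put $\mathcal L_i=\mathcal L(4^i)$ and $w_i=w(4^i)$. For some $K_0$ and all large $i$, (A.9) gives

$$\mathcal L_i^2\le K_0w_i(\mathcal L_{i+1}-\mathcal L_i). \tag{A.15}$$

Since $w_i$ is non-decreasing, $\mathcal L_j^2\le K_0w_{2i}\mathcal L_{j+1}$ for $i\le j<2i$. Iterating, and using $\mathcal L(R)\le(2R)^k$, we obtain for large $i$ that

$$\frac{\mathcal L_i}{K_0w_{2i}}\le\Big(\frac{\mathcal L_{2i}}{K_0w_{2i}}\Big)^{2^{-i}}\le2 .$$

Applying (A.15) once more,

$$\frac1{\mathcal L_i}-\frac1{\mathcal L_{i+1}}\ge\frac1{K_0w_i+\mathcal L_i}\ge\frac1{3K_0w_{2i}},$$

so $\sum_i1/w_{2i}<\infty$. This is impossible for $k=2$.

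For $k=3$, the sum equals $\int_0^\infty\#\{i:w_{2i}\le u\}\,u^{-2}\,du$. For large $u$, the count is $-\log g\{(u-c)^2\}/(16\log4)+O(1)$. By (4.1), the sum diverges when $I(g)=\infty$, which is again a contradiction. Hence $L=0$ almost everywhere, and lemma 1 shows that $C$ is equivalent to $C^0$. ∎

### A.7. Proof of theorem 3, part (b)

*Step 1: the tails and the width.* Put $\ell(u)=1+\log\{g(0)/g(u^2)\}$. Condition 2 gives $u\ell'(u)\le K\ell(u)$ for $u\ge1$. Hence

$$\ell(ru)\le r^K\ell(u)\qquad(r,u\ge1). \tag{A.16}$$

By considering separately whether $z/u$ is below or above a small constant, we deduce that $\ell(u+z)\le\frac76\ell(u)+K\ell(z)$ for $u,z\ge1$. Hölder's inequality, applied to $g=(g^{7/6})^{3/4}(g^{1/2})^{1/4}$, then gives

$$\bar g(r+z)\ge\kappa e^{-K\ell(z)}\int_r^\infty g(u^2)^{7/6}\,du\ge\kappa e^{-K\ell(z)}\,\bar g(r)^{4/3}\qquad(r,z\ge1). \tag{A.17}$$

When $k=3$ and $I(g)<\infty$, define for $u\ge1$

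$$\tilde\ell(u)=\ell(u)\Big\{\int_u^\infty\ell(r)\,r^{-2}\,dr\Big\}^{-1/2}.$$

This function is continuous and strictly increasing, $\tilde\ell/\ell\to\infty$, and $\int_1^\infty\tilde\ell(u)u^{-2}\,du<\infty$. Let $w_0(t)=\tilde\ell^{-1}(\log t)$ where this is defined, and let $w_0(t)=1$ for smaller $t$. Then $\ell\{w_0(t)\}=o(\log t)$ and $\int_1^\infty dt/\{t\,w_0(t)\}<\infty$. Since $\ell(u)\ge\log u-K$, we also have $w_0(t)=t^{o(1)}$.

Let $w(t)$ be the average of $w_0(rt)$ against a smooth probability density supported in $1<r<2$. Then $w_0(t)\le w(t)\le w_0(2t)$, and $|w^{(i)}(t)|\le Kw_0(2t)/t^i$ for $i\le3$. So $w$ has the properties required in Section 4.

*Step 2: the sections of $C_\epsilon$.* The field $(1,xw'/w,y'/t)$ has divergence $A'/A$, and $b$ is constant along it. Therefore

$$D:=-\operatorname{div}h=\zeta b^2/A^2\ge0 .$$

Here and below, such expressions are zero when $t\le1$. As $M\le K\zeta$, the field $h$ is bounded, has a bounded Lipschitz derivative, and satisfies

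$$\|h\|\le K\zeta b^2/A,\qquad\|\nabla h\|\le K\zeta b/A .$$

With $H=\zeta^2b^3/A^2$, it follows that $\|h\|^2+\|h\|\,\|\nabla h\|\le KH$, and that $H+\|\nabla H\|\le KD$ almost everywhere. Put $\Gamma(\xi)=\int_{C^0(\xi)}D(y)\,dy$. The divergence theorem for the field $H(y)(y-\xi)$ gives

$$\int H(\xi+c\omega)\,d\omega\le K\Gamma(\xi). \tag{A.18}$$

The point $\xi+r\omega$ lies in the section $S(\xi)$ of $C_\epsilon$ if and only if

$$r^2+2\epsilon r\,\omega^{\mathrm T}h(\xi+r\omega)+2\epsilon^2\|h(\xi+r\omega)\|^2\le c^2 .$$

For small $\epsilon$, this holds when $r\le c/2$ and fails when $r\ge2c$, and in between the left side has derivative at least $c/2$. So it holds exactly on an interval $[0,r_\omega]$, where $|r_\omega-c|\le K\epsilon\|h(\xi+c\omega)\|$. Substituting this bound into the equation for $r_\omega$ gives

$$r_\omega-c=-\epsilon\,\omega^{\mathrm T}h(\xi+c\omega)+O\{\epsilon^2H(\xi+c\omega)\}.$$

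Now integrate in polar coordinates, using (A.18), the divergence theorem and the local Lipschitz property of $f$. For small $\epsilon$, uniformly in $\xi$,

$$\int_{S(\xi)}f(s)\,dy-(1-\alpha)=\{\epsilon f(c^2)+O(\epsilon^2)\}\,\Gamma(\xi)\ge\kappa\epsilon\Gamma(\xi), \tag{A.19}$$

$$\mathrm{Vol}\{S(\xi)\triangle C^0(\xi)\}\le K\epsilon\,\Gamma(\xi)^{1/2}. \tag{A.20}$$

*Step 3: where the sections change.* On the support of $D$, the quantities $t$ and $1+\|y\|$ are comparable, and $D\le t^{-2}$. For large $t$, the two largest absolute coordinates there are $y_1$ and $y_2$, because $w(t)=o(t)$ and $\|y'\|\le t/2$. So $\mathrm{gap}(y)\le Kw(t)$ throughout the support.

Put $W(r)=K_1w\{K_1(1+r)\}$, with $K_1\ge2c+1$ sufficiently large. Then $W$ is non-decreasing, $W(r)=o(r)$, and

$$\Gamma(\xi)\le K(1+\|\xi\|_\infty)^{-2},\qquad\Gamma(\xi)=0\ \text{ if }\ \mathrm{gap}(\xi)>W(\|\xi\|_\infty). \tag{A.21}$$

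By (4.2) and (A.16), $\ell\{2W(\tau)+4c\}=o(\log\tau)$. Hence (A.17) gives

$$\bar g\{r+2W(\tau)+4c\}\ge\kappa(1+\tau)^{-2/3}\,\bar g(r)^{4/3}\qquad(r\ge1,\ \tau\ge0). \tag{A.22}$$

*Step 4: coverage after removal.* The only properties of the sections that we now use are (A.19)–(A.21) and $r_\omega\le2c$. These are unaffected by relabelling coordinates or changing signs, so we may assume that $\theta_1\ge\dots\ge\theta_{k+1}\ge0$. By theorem 1 and (A.3), the surplus $\Sigma=Q_\theta(C^0)-(1-\alpha)$ satisfies

$$\Sigma\ge\tfrac14V\,\bar g(\theta_1-\theta_3+2c). \tag{A.23}$$

At least one of the following cases applies.

(i) *Suppose that $\theta_2-\theta_3>W(\theta_1)$.* By (A.20) and (A.21), the sections at $\theta_{-1}$ and $\theta_{-2}$ are those of $C^0$, up to null sets. Since $W>2c$, the two events in (A.2) imply $J=1$ and $J=2$ respectively. Therefore $Q_\theta(C_\epsilon)\ge1-\alpha$.

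(ii) *Suppose that $\theta_1-\theta_3\le2W(\theta_1)$.* By (A.23), and (A.22) with $r=1$, we have $\Sigma\ge\kappa(1+\theta_1)^{-2/3}$. Also $1+\theta_1\le K(1+\theta_2)$. So (A.4), (A.20) and (A.21) give

$$|Q_\theta(C_\epsilon)-Q_\theta(C^0)|\le K\epsilon/(1+\theta_1),$$

which is at most $\Sigma$ for small $\epsilon$.

(iii) *Suppose that $\theta_1-\theta_2>W(\theta_1)$.* Only the term $j=1$ in (A.4) can differ between $C_\epsilon$ and $C^0$. We may assume that $\Gamma=\Gamma(\theta_{-1})>0$, so that $\theta_2-\theta_3\le W(\theta_2)$. Put $r=\theta_1-\theta_2-2c\ge1$.

On both sections $\|y\|_\infty\le\theta_2+2c$, so the inner integral in (A.4) is within $\bar g(r)$ of $f(s)$. By (A.19) and (A.20),

$$Q_\theta(C_\epsilon)-(1-\alpha)\ge\Sigma+\kappa\epsilon\Gamma-K\epsilon\,\Gamma^{1/2}\bar g(r).$$

From (A.22) and (A.23), $\bar g(r)\le K(1+\theta_2)^{1/2}\Sigma^{3/4}$. From (A.21), $\Gamma^{1/4}\le K(1+\theta_2)^{-1/2}$. The weighted arithmetic–geometric mean inequality now gives

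$$Q_\theta(C_\epsilon)-(1-\alpha)\ge\{(\kappa\epsilon)^{1/4}-K\epsilon\}\,\Gamma^{1/4}\Sigma^{3/4},$$

which is non-negative for small $\epsilon$.

None of the restrictions on $\epsilon$ depends on $\theta$, so $C_\epsilon$ survives removal. Its radius is less than $c$ on $\{t>1,\ b>0\}$, which is open and unbounded and contains the origin. ∎
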